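# Exact limits for estimating the upper support point in supersmooth deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, including the constants, how accurately the upper support point $\vartheta_0$ of a distribution function $F$ can be estimated under known supersmooth noise. The noise is either normal ($s=2$), or has a characteristic function decaying like $\exp(-\gamma|t|^s)$ and tails satisfying regularity conditions, as the Cauchy, Student, logistic and Lévy laws do. It enters through one number $S_n$ of order $(\log n)^{1+1/s}$, given by an obstacle problem in the first case and by a Szegő integral in the second. Our estimator $\hat\vartheta_n$ is the smallest upper support point compatible with the data, in the sense of minimum distance or, under an exponential moment condition, of likelihood. Suppose $F$ has extreme value index $-1/\eta<0$ and a density that is regularly varying at $\vartheta_0$ and bounded below by an exponential further to the left. Then $S_n(\vartheta_0-\hat\vartheta_n)$ converges in probability to the squared first zero of the Bessel function $J_{\eta-1}$, and no uniformly valid lower confidence bound does better. This gives a consistent estimator of the index. Over all $F$ with $1-F(\vartheta_0-u)\ge c_0u^\eta$ for $0<u\le1$, the minimax error in probability is asymptotic to $\eta^2(\log S_n)^2/(8S_n)$, and adaptation to all $\eta$ costs exactly a factor two.

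*Keywords:* Bessel zeros, deconvolution, extreme value index, minimax constant, profile likelihood, upper support point

*Running heading:* exact limits for support estimation

## 1 Introduction

Suppose we observe independent copies $Z_1,\dots,Z_n$ of $Z=X+Y$. The noise $Y$ has a known density $k$ and is independent of $X$, whose distribution function $F$ is unknown. The observations then have density
$$g(z)=\int k(z-x)\,dF(x).\tag{1}$$
Write $\vartheta(F)=\inf\{x:F(x)=1\}$. The quantity of interest is the frontier $\vartheta_0=\vartheta(F)$, assumed finite.

Aarts, Groeneboom & Jongbloed (2007) propose to estimate $\vartheta_0$ from the nonparametric maximum likelihood estimator (MLE) of $F$, without smoothing. For uniform noise they obtain a Weibull limit governed by the extreme value index of $F$. For exponential noise they show that the largest support point of the MLE is inconsistent, and replace it by a high quantile. Their work raises three questions for noise with unbounded support. What accuracy is attainable? Can a likelihood method attain it? And what remains of the role of the extreme value index? We answer these questions for normal noise and for a class of other supersmooth noise densities.

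Goldenshluger & Tsybakov (2004) use a shifted sample maximum when the noise is normal. Brunel, Klusowski & Yang (2021) extend that analysis. They obtain the rate $\log\log n/\sqrt{\log n}$ when $1-F(\vartheta_0-u)$ lies between two powers of $u$, and $1/\sqrt{\log n}$ when the powers agree. They also point out that the lower bound of Goldenshluger & Tsybakov concerns a modified model. Our results show that these rates can be improved by almost a factor $\log n$.

Delaigle & Gijbels (2006) locate a jump of the density of $X$ by kernel deconvolution, and Meister (2006) uses estimated moments. Kneip *et al.* (2015) and Leng *et al.* (2019) treat normal noise of unknown variance. Exact constants for the different problem of density deconvolution are given by Butucea & Tsybakov (2008).

Section 2 gives the assumptions on $k$ and defines the number $S_n$ and the estimator $\hat\vartheta_n$. Section 3 contains two general lemmas, which identify $1/S_n$ as the resolution of the experiment near $\vartheta_0$. This is smaller than the usual deconvolution bandwidth by a factor of order $\log n$.

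In Section 4 we take $F$ with extreme value index $-1/\eta$. If its density is regularly varying at $\vartheta_0$ and has an exponential lower bound further to the left, we prove that
$$S_n(\vartheta_0-\hat\vartheta_n)\to j(\eta)^2\quad\text{in probability},\tag{2}$$
where $j(\eta)$ is the first positive zero of $J_{\eta-1}$. The constant is optimal among uniformly valid lower confidence bounds at each such $F$.

In Section 5 we assume only a power lower bound on $1-F$ near $\vartheta_0$, and find the exact minimax constant and the exact price of adaptation. For normal noise the minimax rate is $(\log\log n)^2(\log n)^{-3/2}$. Limitations are discussed in Section 6.

## 2 Deconvolution model and the estimators

Write $\Phi(p)=Ee^{pY}$ for complex $p$ whenever this converges absolutely, and $\phi(t)=\Phi(it)$. Fix $\gamma,s>0$. Let $\mathcal D$ be the class of functions $h$ such that $|h(t)|e^{\gamma'|t|^s}$ is bounded on $\mathbb R\setminus\{0\}$ for every $\gamma'<\gamma$. We assume that
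$$\phi\in\mathcal D,\qquad x^{-s-1}\int_0^x\log|\phi(t)|\,dt\to-\frac{\gamma}{s+1}\quad(x\to\infty).\tag{3}$$
This allows $\phi$ to have zeros. We distinguish three kinds of tail.

- A tail is *polynomial* if, for an integer $d\ge1$, $k(y)\ge c|y|^{-2d}$ far out in that tail, $\phi\in C^d(\mathbb R\setminus\{0\})$, and $t^l\phi^{(l)}(t)\in\mathcal D$ for $l\le d$.
- The right (left) tail is *exponential* if, for some $\lambda>0$ ($\lambda<0$), $k(y)\ge ce^{-2\lambda y}$ far out in that tail, $\Phi(\lambda)<\infty$, and $\Phi(\lambda+i\,\cdot)\in\mathcal D$.
- The left tail is *light* if $\Phi(\lambda)<\infty$ and $\Phi(\lambda+i\,\cdot)\in\mathcal D$ for all $\lambda<0$.

Throughout the paper, one of the following two cases holds.

**Case A.** Condition (3) holds, the right tail is polynomial or exponential, and the left tail is polynomial, exponential or light.

**Case B.** The noise is standard normal. Then $\gamma=1/2$, $s=2$, and the left tail is light.

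The explicit transforms show that Case A includes the Student, logistic, Gumbel, Lévy and inverse Gaussian laws, and the symmetric stable laws of index below two.

Let $\mathbb H=\{w:\operatorname{Re}w>0\}$ and $Q(w)=\frac12(1-|w|^s)_+$. In Case A, let $R$ be the Poisson integral on $\mathbb H$ of the boundary values $Q(it)$. In Case B, let $R$ be the least superharmonic majorant of $Q$ on $\mathbb H$. In both cases there is a constant $\sigma>0$ such that
$$R(w)=(\sigma+o(1))\operatorname{Re}(1/w)\quad\text{uniformly as }|w|\to\infty\text{ in }\mathbb H.\tag{4}$$
In Case A this is immediate, with $\sigma=s/(\pi(s+1))$. For Case B see Lemma 5, which also gives $5/(6\pi)\le\sigma\le4/(3\pi)$. Define
$$L=\log n,\qquad \Omega=(L/2\gamma)^{1/s},\qquad S_n=\sigma L\Omega.\tag{5}$$

**Remark 1** In Case A, (3) gives
$$S_n\sim\frac1{2\pi}\int\log\left(1+n|\phi(t)|^2\right)dt,$$
an integral familiar from the prediction theory of Szegő, Kolmogorov and Wiener. For standard Cauchy, logistic and Lévy noise, $S_n$ equals $L^2/(4\pi)$, $L^2/(4\pi^2)$ and $L^3/(12\pi)$. For normal noise the integral would give $\sigma=2/(3\pi)$, which is too small. The thin right tail carries additional information of first order.

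Following the approach of Donoho (1988) to one-sided inference, we minimize the functional over a confidence set:
$$\hat\vartheta_n=\inf\{\vartheta(F'):F'\in\mathcal C_n\}.$$
Primes on distribution functions, mixture densities and measures denote alternatives, not derivatives. Put $\Lambda_n=\exp(\sqrt L)$. We consider two choices of $\mathcal C_n$.

The *likelihood version* uses all $F'$ whose log likelihood $\sum_i\log\int k(Z_i-x)\,dF'(x)$ is within $\Lambda_n$ of the maximum. Replacing $\Lambda_n$ by zero would give the plug-in MLE of Aarts *et al.* (2007).

The *minimum distance version* uses all $F'$ with $\vartheta(F')<\infty$ and $nD_n(F')\le\Lambda_n$, where
$$D_n(F')=\int\frac{\left|n^{-1}\sum_ie^{pZ_i}-\Phi(p)\int e^{px}dF'(x)\right|^2}{e^{2\vartheta(F')\operatorname{Re}p}\,\Phi(2\operatorname{Re}p)}\,\Pi(dp).$$
In Case A, $\Pi$ is the standard Cauchy law on the imaginary axis, so $D_n$ just compares characteristic functions. In Case B, $\Pi$ is the probability measure on $\mathbb H$ with density proportional to $(1+|p|)^{-3}$.

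Statements about $\hat\vartheta_n$ apply to both versions. **For the likelihood version we always assume in addition** that, for some fixed $c_*,C_*>0$,
$$E_F\exp(c_*|Z-\vartheta(F)|)\le C_*,\tag{6}$$
and uniformity in $F$ then refers to such $F$.

We write $P_F$ for the law of the sample, using inner probability where measurability is in doubt. The total variation of a signed measure $\mu$ is $\|\mu\|$, and $\tilde\mu(p)=\int e^{-pu}d\mu(u)$. Positive constants $c,C$ do not depend on $n$. In proofs we translate so that $\vartheta_0=0$.

**Lemma 1** *With probability tending to one, uniformly in $F$, the following holds. We have $F\in\mathcal C_n$, so that $\hat\vartheta_n\le\vartheta_0$. Moreover, for every $F'\in\mathcal C_n$ with $\vartheta(F')\le\vartheta_0$, the function $M(p)=\int e^{p(x-\vartheta_0)}d(F-F')(x)$ satisfies*
$$\int|M(p)|^2\frac{|\Phi(p)|^2}{\Phi(2\operatorname{Re}p)}\,\Pi(dp)\le\frac{12\Lambda_n}n.\tag{7}$$

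PROOF: For the minimum distance version, $E|e^{pZ}|^2\le\Phi(2\operatorname{Re}p)$ gives $ED_n(F)\le1/n$. Hence $P_F(F\notin\mathcal C_n)\le1/\Lambda_n$. Since $e^{2\vartheta(F')\operatorname{Re}p}\le1$, the triangle inequality gives (7).

For the likelihood version, let $g'$ be the density (1) for $F'$. By the Cauchy–Schwarz inequality,
$$|M(p)\Phi(p)|^2=\left|\int e^{pz}(g-g')\,dz\right|^2\le4\Phi(2\operatorname{Re}p)\int\left(\sqrt g-\sqrt{g'}\right)^2.$$
Now apply Lemma 4. □

## 3 Resolution near the upper support point

The function $M$ in Lemma 1 is analytic on $\mathbb H$, and continuous and bounded by 2 on its closure. Condition (7) directly restricts $M$ only for $|p|$ up to about $\Omega$. Analyticity carries this information out to $|p|$ of order $S_n$. Bounded analytic functions are used in a related way, for a different mixture problem, by Polyanskiy, Suresh & Wu (2017).

**Lemma 2** *Fix $\varepsilon\in(0,1)$ and put $T=(1-\varepsilon)S_n$. For all $n$ larger than a number depending only on $k$ and $\varepsilon$, (7) implies*
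$$|M(p)|\le3\exp\{-T\operatorname{Re}(1/p)\}\qquad\text{for }\operatorname{Re}p\ge0,\ |p|\ge\Omega\sqrt L.\tag{8}$$

PROOF: We may assume $M\not\equiv0$. Then $v=\log(2/|M|)$ is nonnegative and superharmonic on $\mathbb H$.

In Case A, (7) and Jensen's inequality show that the average of $\log|M(it)\phi(t)|^2$ over $[-\Omega,\Omega]$ is at most $-L+o(L)$. By (3),
$$\int_{-\Omega}^\Omega v(it)\,dt\ge(1-o(1))L\Omega+\int_{-\Omega}^\Omega\log|\phi(t)|\,dt=(1-o(1))\pi S_n.$$
The Poisson–Jensen inequality now gives
$$v(p)\ge\frac1\pi\int_{-\Omega}^\Omega\frac{\operatorname{Re}p}{|p-it|^2}\,v(it)\,dt\ge(1-o(1))\frac{S_n\operatorname{Re}p}{(|p|+\Omega)^2},$$
which implies (8).

In Case B, $|\Phi(p)|^2/\Phi(2\operatorname{Re}p)=e^{-|p|^2}$ and $\Omega=\sqrt L$. The mean value inequality for $|M|^2$ on the unit disc centred at $1+p$ gives
$$|M(1+p)|^2\le\exp\{|p|^2-L+O(\sqrt L)\},\qquad p\in\mathbb H,\ |p|\le\Omega.$$
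Fix $\rho\in(0,1)$. For large $n$ it follows that $v(1+\rho\Omega w)\ge\rho^2LQ(w)$ on $\mathbb H$. By the definition of $R$, the same inequality holds with $R$ in place of $Q$. So (4) yields
$$v(p)\ge(1-o(1))\rho^3S_n\frac{\operatorname{Re}p-1}{|p|^2},\qquad|p|\ge L.$$
For $\operatorname{Re}p\le1$ this is trivial. Since $S_n/|p|^2\le\sigma/\sqrt L\to0$, taking $\rho^3>1-\varepsilon$ proves (8). □

For the converse we construct a one-sided filter that makes perturbations of $F$ undetectable. It acts in the rescaled variable $u=T(\vartheta_0-x)$.

**Lemma 3** *Fix $\varepsilon\in(0,1)$. There are numbers $T\sim(1+\varepsilon)S_n$ and $\zeta_n\asymp1/L$, and locally finite signed measures $\alpha_n=\delta_0+a_n(u)\,du$ and $\beta_n$ on $[0,\infty)$ with $\alpha_n*\beta_n=\delta_0$, having the following properties.*

1. *$|a_n(u)|\le C(1+u)^{-2}e^{-\zeta_nu}$, and $a_n\to a$ locally uniformly. The limit $\alpha=\delta_0+a(u)\,du$ has Laplace transform $H(p)=e^{-1/p}\{p/(p+\kappa)\}^r$, for some $\kappa>0$ and integer $r\ge4$.*
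2. *$|\beta_n|([0,b])\le C\exp\{2\sqrt{(1+\varepsilon)b}\}$ for $0\le b\le L$.*
3. *Let $\omega_n$ be signed measures on $[0,\infty)$ with $\sup_n\int e^{\zeta_nu}d|\omega_n|<\infty$. Then $\alpha_n*\omega_n$ has total mass zero. Suppose its image under $u\mapsto-u/T$ is a difference $F_n-F_n'$ of distributions, and $dF_n(x)\ge ce^{-C|x|}dx$ on $(-\infty,-1]$. Then $\|P_{F_n}-P_{F_n'}\|\to0$.*

PROOF: Apply Lemma 6 with $\sigma'=(1+\varepsilon)\sigma$. It provides a rational function $A$, a set $U$ and constants $A_1,\tau,x_0,\varepsilon_0$. Take $r\ge4$ larger than the integer $d$ of any polynomial tail, and put
$$\kappa=\varepsilon/r,\qquad m=\lceil\tau L\rceil,\qquad T=mA_1\Omega,\qquad\zeta_n=x_0/(mA_1).$$
Let $\alpha_n$ and $\beta_n$ have Laplace transforms $H_n$ and $1/H_n$, where
$$H_n(p)=A(mA_1p)^m\left(\frac p{p+\kappa}\right)^r.$$

*Part 1.* We have $H_n\to H$ uniformly on $|p|\ge2$. Expand in powers of $1/p$ and recall that $p^{-l}$ is the transform of $u^{l-1}/(l-1)!$. This shows that $a_n\to a$ locally uniformly.

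On the line $\operatorname{Re}p=-\zeta_n$, the function $B(p)=A(mA_1p)$ satisfies $|B|\le1$, $|B'|\le C/(m|p|^2)$ and $|B''|\le C/(m|p|^3)$. Therefore
$$|(B^m)'|\le C|p|^{-2},\qquad|(B^m)''|\le C(|p|^{-3}+|p|^{-4}).$$
As $r\ge4$, it follows that $|H_n''(p)|\le C(1+|p|)^{-3}$ on this line. All poles of $H_n$ lie to its left. Fourier inversion gives $u^2e^{\zeta_nu}|a_n(u)|\le C$, which completes part 1.

*Part 2.* Replace the coefficients of both factors of $1/H_n$, as power series in $1/p$, by their absolute values. For real $p$ with $mp$ large, this gives
$$\int e^{-pu}d|\beta_n|\le\left(1+\frac1{mp}+\frac C{m^2p^2}\right)^m\left(1+\frac\kappa p\right)^r\le\exp\left(\frac{1+\varepsilon}p+\frac C{mp^2}\right).$$
Multiply by $e^{pb}$ and take $p=\sqrt{(1+\varepsilon)/b}$.

*Part 3.* The total mass is zero because $H_n(0)=0$. Put
$$M(p)=\int e^{px}d(F_n-F_n')=A(p/\Omega)^m\left(\frac p{p+\kappa T}\right)^r\tilde\omega_n(p/T).$$
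The last two factors are uniformly bounded on $\Omega U$. Since $L=2\gamma\Omega^s$, (15) gives
$$|M(p)|^2\le Cn^{-1-\varepsilon_0}\exp\{2\gamma(1-\varepsilon_0)|p|^s\},\qquad p\in\Omega U.\tag{9}$$
For large $n$, $\Omega U$ contains any fixed vertical strip. Let $h=g_n-g_n'$ be the difference of the two densities (1). We claim that $\int h^2W=O(n^{-1-\varepsilon_0})$ for each of the following weights $W$.

(a) $W(z)=e^{2\lambda z}$, where $\Phi(\lambda+i\,\cdot)\in\mathcal D$; this includes $\lambda=0$. By Plancherel's identity the integral equals $(2\pi)^{-1}\int|M\Phi|^2(\lambda+it)\,dt$, and (9) applies.

(b) $W(z)=z^{2d}$, if a tail is polynomial. By Cauchy's estimates, each $|M^{(l)}(it)|^2$ obeys the bound (9) with $|t|+1$ in place of $|p|$. Since $M$ has a zero of order at least $r$ at the origin, also $|M^{(l)}(it)|\le Cn^{-(1+\varepsilon_0)/2}|t|^{r-l}$ for $|t|\le1$ and $l\le d$. By Leibniz' rule, $M(it)\phi(t)$ is $C^d$ on $\mathbb R$, and its $d$th derivative has squared $L_2$ norm $O(n^{-1-\varepsilon_0})$.

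(c) $W(z)=e^{z^2/2+2z}1_{\{z>0\}}$, in Case B. Here $W(z)\le C\int_0^\infty e^{2xz-2(x-1)^2}dx$. Applying Plancherel's identity for each $x$ gives
$$\int h^2W\le C\int_0^\infty\!\!\int_{\mathbb R}|M(x+it)|^2e^{-x^2-t^2+4x}\,dt\,dx,$$
and (9) applies on all of $\mathbb H$.

Finally, $g_n(z)\ge g_0(z)=c\int_{-\infty}^{-1}k(z-x)e^{-C|x|}dx$. The function $g_0$ is continuous and positive. In a polynomial or exponential tail it inherits the lower bound on $k$. It is at least a multiple of $e^{-C|z|}$ as $z\to-\infty$, which deals with a light left tail. In Case B it is at least a multiple of $e^{-z^2/2-2z}$ for $z>0$. So $1/g_0$ is bounded by a multiple of a finite sum of the above weights, and $\int h^2/g_n=o(1/n)$. The chi-square divergence between the laws of the samples, $(1+\int h^2/g_n)^n-1$, therefore tends to zero. □

The filter lets us prescribe a perturbation freely near the endpoint. As in Wiener–Hopf prediction, for a signed measure $\rho$ on $[0,b]$ define
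$$\mathcal E_n\rho=\alpha_n*\left((\beta_n*\rho)|_{[0,b]}\right).$$
Since all measures live on $[0,\infty)$, we have $\mathcal E_n\rho=\rho$ on $[0,b]$.

## 4 Limit behavior and extreme value index

A distribution function with finite upper support point has extreme value index $-1/\eta<0$ precisely when $1-F(\vartheta_0-u)$ is regularly varying at zero with index $\eta$. We use Karamata's theorems and Potter's bounds as given in Bingham *et al.* (1987).

We also need the following quadrature formula (Frappier & Olivier, 1993; Grozev & Rahman, 1995). Let $\eta,\ell>0$, and let $j(\eta)=j_1<j_2<\cdots$ be the positive zeros of $J_{\eta-1}$. Suppose $y\mapsto\psi(y^2)$ extends to an entire function of exponential type at most $2\ell$, and $\psi(u)=O(u^{-\eta-c})$ as $u\to\infty$ for some $c>0$. Then
$$\int_0^\infty\psi(u)u^{\eta-1}du=\sum_{i\ge1}w_i\,\psi(j_i^2/\ell^2),\qquad w_i=\frac{4j_i^{2\eta-2}}{\ell^{2\eta}J_{\eta-1}'(j_i)^2}.\tag{10}$$
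The weights are positive and grow at most polynomially.

Let $\mathcal S_\ell$ be the class of $\psi$ for which $y\mapsto\psi(y^2)$ is a Schwartz function with Fourier transform supported in $[-2\ell,2\ell]$. Define $\chi_0\in\mathcal S_1$ by letting $\chi_0(y^2)$ be the squared characteristic function of a smooth symmetric density supported in $[-1,1]$. Then $0\le\chi_0(u)<1$ for $u>0$, and $1-\chi_0(u)\sim cu$ as $u\downarrow0$. We shall use twice that
$$\int_0^\infty e^{-qv}\cos(2\sqrt{uv})\,v^{-1/2}dv=\sqrt{\pi/q}\;e^{-u/q},\qquad q\in\mathbb H.\tag{11}$$

**Theorem 1** *Suppose $F$ has extreme value index $-1/\eta<0$. Then for every $b>j(\eta)^2$,*
$$P_F\left\{0\le S_n(\vartheta_0-\hat\vartheta_n)\le b\right\}\to1.$$

PROOF: Choose $\varepsilon>0$ with $b_1=(1-\varepsilon)b>j_1^2$, and put $T=(1-\varepsilon)S_n$. By Lemmas 1 and 2, it suffices to show that for large $n$ no $F'$ with $\vartheta(F')\le-b_1/T$ satisfies (8). Suppose that such $F_n'$ exist along a subsequence.

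*Step 1: a limit measure.* Let $N_n=E_Fe^{TX}$. Let $\nu_n$ and $\nu_n'$ be the laws of $-TX$ under $F$ and $F_n'$, both divided by $N_n$. Regular variation gives $\tilde\nu_n(p)\to p^{-\eta}$ for $p>0$, and $\tilde\nu_n(p)\le Cp^{-\eta-1}$ for $0<p\le1$.

Put $q_n=T/(\Omega\sqrt L)\asymp\sqrt L$. Since $1/N_n$ is bounded by a power of $L$, there is an integer $D\ge\eta+1$ with $1/N_n\le q_n^D$ for large $n$. Define
$$B_n=\sup_{0<p\le1}p^D\tilde\nu_n'(p)<\infty.$$
Consider the analytic function $q^{-2D}e^q(\tilde\nu_n-\tilde\nu_n')(1/q)=q^{-2D}e^qM(T/q)/N_n$ on the region $\{\operatorname{Re}q\ge1,\ |q|\le q_n\}$. On the circular part of the boundary its modulus is at most 3, by (8). On the line $\operatorname{Re}q=1$ we have $\operatorname{Re}(1/q)=|q|^{-2}$, so its modulus is at most $C(1+B_n)$. By the maximum principle,
$$|(\tilde\nu_n-\tilde\nu_n')(1/q)|\le C(1+B_n)|q|^{2D}e^{-\operatorname{Re}q}\tag{12}$$
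throughout the region.

Choose $q_0\ge1$ such that $Cq^{2D}e^{-q}\le1/2$ for real $q\ge q_0$. Then
$$q^{-D}\tilde\nu_n'(1/q)\le Cq_0^D+(1+B_n)/2$$
for $q_0\le q\le q_n$ by (12), and for $1\le q\le q_0$ because $\tilde\nu_n'(1/q)\le\tilde\nu_n'(1/q_0)$. For $q\ge q_n$ the left side is at most 1. Taking the supremum shows that $B_n$ is bounded.

Along a further subsequence, $\nu_n'$ converges vaguely to a positive measure $\nu'$ on $[b_1,\infty)$, and $\nu_n$ converges to $\nu=u^{\eta-1}du/\Gamma(\eta)$. The Laplace transforms converge on $\mathbb H$, since they are bounded at each $p>0$. Thus $\mu=\nu-\nu'$ satisfies
$$\int e^{-pu}d|\mu|\le Cp^{-D}\quad(0<p\le1),\qquad|\tilde\mu(1/q)|\le C|q|^{2D}e^{-\operatorname{Re}q}\quad(\operatorname{Re}q\ge1).$$

*Step 2: $\mu$ annihilates $\mathcal S_\ell$ for $\ell<1$.* A smooth even function is a smooth function of the square of its argument. Each $\psi\in\mathcal S_\ell$ can therefore be written as
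$$\psi(u)=\int_0^\infty\cos(2\sqrt{uv})\,v^{-1/2}h(v)\,dv,$$
with $h$ smooth on $\mathbb R$ and supported in $[-1,\ell^2]$. On $\operatorname{Re}q\ge1$, the transform $\check h(q)=\int e^{qv}h(v)\,dv$ is $O(|q|^{-J}e^{\ell^2\operatorname{Re}q})$ for every $J$. Laplace inversion, (11) and Fubini's theorem give, for each $x\ge1$,
$$\int\psi\,d\mu=\frac1{2\pi i}\int_{\operatorname{Re}q=x}\check h(q)\sqrt{\pi/q}\;\tilde\mu(1/q)\,dq.$$
The right side is $O(e^{-(1-\ell^2)x})$. Letting $x\to\infty$ shows that $\int\psi\,d\mu=0$.

*Step 3: a contradiction.* Choose $\ell<1$ with $j_1^2/\ell^2<b_1$, and put
$$\psi_0(u)=(b_1-u)\,\frac{u^{1-\eta}J_{\eta-1}(\ell\sqrt u)^2}{(j_1^2-\ell^2u)^2}.$$
This function is $O(u^{-\eta-1/2})$ at infinity. It is positive at the first node of (10) and zero at all others, so $\int\psi_0\,d\nu>0$. For small $\xi>0$, the function $\psi(u)=\psi_0(u)\chi_0(\xi u)$ still has $\int\psi\,d\nu>0$, and it belongs to $\mathcal S_{\ell+\sqrt\xi}$ with $\ell+\sqrt\xi<1$. But $\psi\le0$ on $[b_1,\infty)$, so $\int\psi\,d\nu'\le0$. This contradicts Step 2. □

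Step 3 is the band-limited form of the classical Chebyshev–Markov argument for the extreme node of a Gauss rule; compare Logan (1983).

For the converse, we assume that $\vartheta_0-X$ has a density $f$ such that, for some $\eta>0$ and $C$,
$$f\text{ is regularly varying at }0\text{ with index }\eta-1,\qquad\inf_{u\ge u_0}e^{Cu}f(u)>0\ \text{ for all }u_0>0.\tag{13}$$
Then $F$ has extreme value index $-1/\eta$. The exponential and gamma inefficiency distributions of stochastic frontier analysis satisfy (13).

**Theorem 2** *Suppose (13) holds and $0<b<j(\eta)^2$. Then there are distribution functions $F_n'$ such that, for large $n$,*
$$\vartheta(F_n')\le\vartheta_0-b/S_n,\qquad\text{and}\qquad\|P_F-P_{F_n'}\|\to0.$$

PROOF: Choose $\varepsilon\in(0,1)$, $\ell>1$ and $b_1,b_2$ with $(1+\varepsilon)b<b_1<b_2<j_1^2/\ell^2$. We use the objects of Lemma 3 for this $\varepsilon$. Let $\nu^*$ be the discrete measure on the right side of (10). It has no mass in $[0,b_2]$.

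*Step 1: a perturbation in the limit.* Let $\varepsilon_1>0$ be a small number, to be fixed below. There is a $\chi\in\mathcal S_{\ell-1}$ with $0\le\chi\le1$ and
$$\Delta=\inf_{u\ge b_2}(1-\chi(u))\in(0,\tfrac12],\qquad\sup_{u\le b_1}(1-\chi(u))\le\varepsilon_1\Delta.$$
Indeed, take $\chi(u)=1-(1-\chi_0(\xi u))^J$, first choosing $J$ with $(b_1/b_2)^J<\varepsilon_1$ and then $\xi$ small.

Put $\mu=\chi\cdot(u^{\eta-1}du-\nu^*)$. The function $e(y)=\int\cos(2y\sqrt u)\,d\mu(u)$ has bounded derivatives of all orders, and by (10) it vanishes for $|y|\le1$. By (11),
$$\tilde\mu(p)=\frac1{\sqrt{\pi p}}\int_1^\infty e^{-v/p}\,e(\sqrt v)\,v^{-1/2}dv,\qquad p\in\mathbb H.$$
The $l$th derivative of $e(\sqrt v)v^{-1/2}$ vanishes at 1 and is $O(v^{-(l+1)/2})$. Repeated integration by parts gives $e^{1/p}\tilde\mu(p)=O(|p|^l)$ as $p\to0$ in $\mathbb H$, for every $l$. The same holds with $\tilde\mu$ replaced by any of its derivatives, because $u^i\chi(u)\in\mathcal S_{\ell-1}$ for all $i\ge0$.

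Consequently $\tilde\mu\cdot(1/H-1)$ and its first two derivatives are $O(1/(1+|p|))$ on $\mathbb H$. By the Paley–Wiener theorem, it is the Laplace transform of a function $h$ with $(1+u^2)h\in L_2[0,\infty)$. The measure $\omega=\mu+h(u)\,du$ then satisfies
$$\alpha*\omega=\mu,\qquad\int(1+u)\,d|\omega|<\infty.$$

*Step 2: transfer to finite $n$.* Put $\mu_n^0=\alpha_n*(e^{-\zeta_nu}\omega)$. Then
$$\mu_n^0=e^{-\zeta_nu}\left(\mu+h_n(u)\,du\right),\qquad h_n=(e^{\zeta_n\cdot}a_n-a)*\omega.$$
Part 1 of Lemma 3 gives $\sup_u(1+u)|e^{\zeta_nu}a_n(u)-a(u)|\to0$. Hence also $\sup_u(1+u)|h_n(u)|\to0$.

Let $f_n(u)=f(u/T)/f(1/T)$. By regular variation, $f_n(u)\to u^{\eta-1}$ in $L_1[0,b_2]$ and locally uniformly on $(0,\infty)$. Moreover, for large $n$,
$$f_n(u)\ge c(1+u)^{-1}e^{-\zeta_nu},\qquad u\ge b_2.\tag{14}$$
For $u\le u_0T$, with $u_0$ small, this follows from Potter's bounds. For $u>u_0T$ it follows from (13), since $f(1/T)\le T$ and $\zeta_nT\to\infty$.

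We now correct $\mu_n^0$ so that it removes all mass from $[0,b_1]$. On $[0,b_2]$ define
$$\rho_n=\left(1_{[0,b_1]}+\chi1_{(b_1,b_2]}\right)f_n\,du-\mu_n^0|_{[0,b_2]},$$
and put $\mu_n=\mu_n^0+\mathcal E_n\rho_n$. Then $\mu_n$ equals $f_n\,du$ on $[0,b_1]$ and is at most $f_n\,du$ on $(b_1,b_2]$. Also
$$\|\rho_n\|\to\int_0^{b_1}(1-\chi(u))u^{\eta-1}du\le\varepsilon_1\Delta b_1^\eta/\eta.$$

*Step 3: positivity.* By parts 1 and 2 of Lemma 3, $\mathcal E_n\rho_n$ has on $(b_2,\infty)$ a density bounded by $C\|\rho_n\|(1+u)^{-2}e^{-\zeta_nu}$, where $C$ does not depend on $\chi$. Furthermore
$$\sup_{u\ge b_2}\frac{\chi(u)u^{\eta-1}e^{-\zeta_nu}}{f_n(u)}\le1-\Delta+o(1).$$
On compact sets this follows from the convergence of $f_n$. For large $u$ the ratio is at most $C\chi(u)u^\eta\le1/2$, by (14). Discarding the negative atoms of $\mu$ and using (14) again, we obtain
$$\mu_n\le(1-\Delta+C\varepsilon_1\Delta+o(1))\,f_n\,du\qquad\text{on }(b_2,\infty),$$
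with $C$ independent of $\chi$. Fix $\varepsilon_1<1/C$. Then for large $n$, $f_n\,du-\mu_n$ is a positive measure that vanishes on $[0,b_1]$.

Under $F$, the variable $-TX$ has density $T^{-1}f(1/T)f_n$, and $T^{-1}f(1/T)\to0$. Let $F_n'$ be the distribution under which $-TX$ has law $T^{-1}f(1/T)(f_n\,du-\mu_n)$. The difference of the two laws has the form $\alpha_n*\omega_n$ required in part 3 of Lemma 3. So $F_n'$ has total mass one, and $\|P_F-P_{F_n'}\|\to0$. Finally, $\vartheta(F_n')\le-b_1/T\le-b/S_n$ for large $n$. □

**Corollary 1** *Under (13), the limit (2) holds. Moreover, for any statistics $V_n$ and any $0<b<j(\eta)^2$,*
$$P_F\{S_n(\vartheta_0-V_n)\ge b\}\ge\inf_{F'}P_{F'}\{V_n\le\vartheta(F')\}-o(1).$$

PROOF: By Theorem 2, the left side is at least $P_{F_n'}\{V_n\le\vartheta(F_n')\}-o(1)$. For $V_n=\hat\vartheta_n$ this tends to one by Lemma 1, and with Theorem 1 we obtain (2). For the likelihood version we must check that the $F_n'$ satisfy (6), with a possibly larger $C_*$. This holds because $\int e^{\zeta_nT|x|}d|F-F_n'|$ is bounded and $\zeta_nT\to\infty$. □

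Thus a lower confidence bound that is valid for all distributions falls short of $\vartheta_0$ by at least $(j(\eta)^2-o(1))/S_n$, with a probability asymptotically no smaller than its confidence level.

**Remark 2** In the uniform model of Aarts *et al.* (2007), the extreme value index determines the rate and the limit is random. Here the rate depends only on the noise, and the index determines a deterministic limit. A density with a jump at $\vartheta_0$ has $\eta=1$ and $j(1)^2\approx5.783$.

Because the limit is deterministic, two sample sizes suffice to identify it. The map $\eta\mapsto j(\eta)$ is a continuous increasing bijection of $(0,\infty)$; see Watson (1944, Chapter XV).

**Corollary 2** *Assume (13). Compute $\hat\vartheta_{n'}$ from the first $n'=\lfloor\sqrt n\rfloor$ observations, and put*
$$\hat b_n=\frac{S_n(\hat\vartheta_n-\hat\vartheta_{n'})}{2^{1+1/s}-1}.$$
*Let $\hat\eta_n$ solve $j(\hat\eta_n)^2=\hat b_n$ when $0<\hat b_n<\infty$, and set $\hat\eta_n=1$ otherwise. Then $\hat\eta_n\to\eta$ in probability, and $\hat\vartheta_n+\hat b_n/S_n=\vartheta_0+o_p(1/S_n)$.*

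PROOF: Since $S_n/S_{n'}\to2^{1+1/s}$, (2) gives $\hat b_n\to j(\eta)^2$ in probability. □

## 5 Minimax risk and adaptation

We now drop regular variation. Fix $c_0\in(0,1)$. For $\eta>0$, let $\mathcal F_\eta$ consist of all $F$ with $\vartheta(F)<\infty$ and
$$1-F(\vartheta(F)-u)\ge c_0u^\eta,\qquad0<u\le1.$$
We measure the error of an estimator $V_n$ by
$$\mathcal R_\eta(V_n)=\inf\Big\{t:\sup_{F\in\mathcal F_\eta}P_F\{|V_n-\vartheta(F)|>t\}\le1/4\Big\}.$$
Any number in $(0,1/2)$ could replace $1/4$. Put
$$r_n(\eta)=\frac{\eta^2(\log S_n)^2}{4S_n}.$$

**Theorem 3** *Let $\eta>0$.*

1. *For every $\varepsilon>0$, $P_F\{0\le\vartheta(F)-\hat\vartheta_n\le(1+\varepsilon)r_n(\eta)\}\to1$ uniformly in $F\in\mathcal F_\eta$.*
2. *For any estimators $V_n$ and any $0<\eta'\le\eta$,*
$$\liminf_{n\to\infty}\frac{\mathcal R_\eta(V_n)+\mathcal R_{\eta'}(V_n)}{r_n(\eta)}\ge1.$$

PROOF: *Part 1.* Put $\delta=(1+\varepsilon)r_n(\eta)$. Choose $\varepsilon_1>0$ with $(1-\varepsilon_1)\sqrt{1+\varepsilon}>1$, and put $T=(1-\varepsilon_1)S_n$. For large $n$ we have $\delta T\ge1$ and $1/\delta\ge\Omega\sqrt L$. By Lemmas 1 and 2, it suffices to rule out an $F'$ that satisfies (8) and has $\vartheta(F')\le-\delta$.

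Let $\mathcal I(v)=\sum_{l\ge0}v^l/(l!(l+1)!)$. For $v<0$ this equals $J_1(2\sqrt{|v|})/\sqrt{|v|}$, so $|\mathcal I(v)|\le1$. On $[0,\infty)$ it is positive and increasing, with $\log\mathcal I(v)\sim2\sqrt v$ at infinity. Let $\Gamma$ be the right half of the circle $|p|=1/\delta$, oriented counterclockwise, and put
$$\psi(x)=\frac\delta{2\pi i}\int_\Gamma e^{px+T/p}\,dp.$$
By the residue theorem, the same expression over the full circle equals $\delta T\mathcal I(Tx)$. For $x\ge0$ the integrand has modulus at most one on the left half. For $x<0$, deform the left half to the vertical diameter, with a vanishing indentation to the left of zero; in the limit the same bound holds there. In both cases
$$|\psi(x)-\delta T\mathcal I(Tx)|\le1/2.$$
By (8),
$$\left|\int\psi(x+\delta)\,d(F-F')(x)\right|=\frac\delta{2\pi}\left|\int_\Gamma e^{p\delta}e^{T/p}M(p)\,dp\right|\le\frac{3e}2.$$
Hence $|\int\mathcal I(T(x+\delta))\,d(F-F')|\le6$. The region $x\le-\delta$ carries all of $F'$ and contributes at most 2 in absolute value. Therefore
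$$8\ge\int_{(-\delta,0]}\mathcal I(T(x+\delta))\,dF(x)\ge c_0(\varepsilon_1\delta)^\eta\,\mathcal I((1-\varepsilon_1)T\delta).$$
The logarithm of the right side is $\{(1-\varepsilon_1)\sqrt{1+\varepsilon}-1+o(1)\}\eta\log S_n$, which tends to infinity and does not depend on $F$. This is a contradiction for large $n$.

*Part 2.* Fix $\varepsilon\in(0,1)$, take $T$ from Lemma 3, and put
$$b=\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\eta^2(\log T)^2}4,\qquad\delta=b/T.$$
Choose $c_0<c_1<c_2<1$ and $K_0>1$ with $c_1(1-1/K_0)^\eta\ge c_0$. Let $\rho$ be the measure on $[0,b]$ with $\rho([0,u])=(K_0u/T)^\eta$. By part 2 of Lemma 3,
$$\left\|(\beta_n*\rho)|_{[0,b]}\right\|\le C\delta^\eta T^{\eta\sqrt{1-\varepsilon}}\to0.$$
Also $\zeta_nb\to0$ and $\|\alpha_n\|\le C$. Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition of the image of $\mathcal E_n\rho$ under $u\mapsto-u/T$. Its two parts have the same mass $e_n\to0$, and $\mu^-$ lives on $(-\infty,-\delta]$.

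Let $G$ be the law of $-\delta-V$, where $V$ has density $c_2\eta'u^{\eta'-1}1_{(0,1)}(u)+(1-c_2)e^{-u}$ on $(0,\infty)$. Define
$$F_n=(1-e_n)G+\mu^+,\qquad F_n'=(1-e_n)G+\mu^-.$$
Then $\vartheta(F_n)=0$ and $\vartheta(F_n')=-\delta$, and $F_n'\in\mathcal F_{\eta'}$ for large $n$. Also $F_n\in\mathcal F_\eta$ for large $n$, because
$$1-F_n(-u)\ge\begin{cases}(K_0\min(u,\delta))^\eta\ge u^\eta,&0<u\le K_0\delta,\\ c_1(u-\delta)^{\eta'}\ge c_0u^\eta,&K_0\delta<u\le1.\end{cases}$$
By part 3 of Lemma 3, $\|P_{F_n}-P_{F_n'}\|\to0$. If $t+t'<\delta$, the events $\{|V_n|\le t\}$ and $\{|V_n+\delta|\le t'\}$ are disjoint. For large $n$ they cannot have probability at least $3/4$ under $P_{F_n}$ and $P_{F_n'}$ respectively. Thus $\mathcal R_\eta(V_n)+\mathcal R_{\eta'}(V_n)\ge\delta$. Since $\delta/r_n(\eta)\to(1-\varepsilon)/(1+\varepsilon)^2$ and $\varepsilon$ is arbitrary, part 2 follows. □

**Corollary 3** *Let $\hat\vartheta_n$ be the minimum distance version. For each $\eta>0$,*
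$$\inf_{V_n}\mathcal R_\eta(V_n)\sim\frac{\eta^2(\log S_n)^2}{8S_n},$$
*and $\hat\vartheta_n+r_n(\eta)/2$ attains this value asymptotically. The estimator $\hat\vartheta_n$ itself is asymptotically within a factor two of it for all $\eta$. No estimator is asymptotically within a fixed smaller factor for all $\eta$.*

PROOF: The first assertions follow from Theorem 3 with $\eta'=\eta$. Suppose $\limsup\mathcal R_\eta(V_n)/r_n(\eta)\le c$ for all $\eta$. Part 2 gives $c\{1+(\eta'/\eta)^2\}\ge1$, and letting $\eta'\downarrow0$ gives $c\ge1$. □

**Remark 3** The minimax error is asymptotic to
$$2\pi\eta^2\,\frac{(\log\log n)^2}{(\log n)^2}\quad\text{for standard Cauchy noise},\qquad\frac{9\eta^2}{32\sigma}\,\frac{(\log\log n)^2}{(\log n)^{3/2}}\quad\text{for standard normal noise}.$$

## 6 Discussion

For the noise densities considered here, the results support the view of Aarts *et al.* (2007) that the upper support point should be estimated without smoothing. Under (6), it is enough to give up $\Lambda_n$ units of log likelihood and move the support as far to the left as this allows. The gain over the usual bandwidth comes from one-sidedness, which makes the difference of two Laplace transforms a bounded analytic function.

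Our lower bounds use distributions that are unbounded to the left. For distributions with bounded support the upper bounds remain valid, but we do not claim that they are sharp. The normal constant $\sigma$ is characterized by (4), but we have no closed form for it. Ordinary smooth noise is not covered. Finally, the asymptotics are on a logarithmic scale, and we make no claim about their accuracy at moderate sample sizes.

## References

Aarts, L., Groeneboom, P. and Jongbloed, G. (2007). Estimating the upper support point in deconvolution. *Scand. J. Statist.*, **34**, 552-568.

Armitage, D.H. and Gardiner, S.J. (2001). *Classical potential theory*, Springer, London.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular variation*, Cambridge University Press.

Brunel, V.-E., Klusowski, J.M. and Yang, D. (2021). Estimation of convex supports from noisy measurements. *Bernoulli*, **27**, 772-793. Cited from arXiv:1804.09879.

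Butucea, C. and Tsybakov, A.B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. *Theory Probab. Appl.*, **52**.

Delaigle, A. and Gijbels, I. (2006). Estimation of boundary and discontinuity points in deconvolution problems. *Statist. Sinica*, **16**, 773-788.

Donoho, D.L. (1988). One-sided inference about functionals of a density. *Ann. Statist.*, **16**, 1390-1420.

Frappier, C. and Olivier, P. (1993). A quadrature formula involving zeros of Bessel functions. *Math. Comp.*, **60**, 303-316.

Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.*, **68**, 39-49.

Grozev, G.R. and Rahman, Q.I. (1995). A quadrature formula with zeros of Bessel functions as nodes. *Math. Comp.*, **64**, 715-725.

Kneip, A., Simar, L. and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. *J. Econometrics*, **184**, 379-393.

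Leng, X., Peng, L., Wang, X. and Zhou, C. (2019). Endpoint estimation for observations with normal measurement errors. *Extremes*, **22**, 71-96.

Logan, B.F. (1983). Extremal problems for positive-definite bandlimited functions. II. Eventually negative functions. *SIAM J. Math. Anal.*, **14**, 253-257.

Meister, A. (2006). Support estimation via moment estimation in presence of noise. *Statistics*, **40**, 259-275.

Polyanskiy, Y., Suresh, A.T. and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

Watson, G.N. (1944). *A treatise on the theory of Bessel functions*, 2nd edition, Cambridge University Press.

Wong, W.H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, **23**, 339-362.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica*, **19**, 1297-1318.

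## Appendix

The first lemma uses the standard covering argument of Wong & Shen (1995) and Zhang (2009).

**Lemma 4** *Let $\mathcal C_n$ be the likelihood set. With probability tending to one, uniformly over $F$ satisfying (6), we have $F\in\mathcal C_n$ and $\int(\sqrt g-\sqrt{g'})^2\le3\Lambda_n/n$ for all $F'\in\mathcal C_n$.*

PROOF: By (6), all observations lie in $I=[-L^2,L^2]$ with probability tending to one. In the Fourier inversion formula for an arbitrary mixture $g'$, truncate at $|t|\le C\Omega$ and expand $e^{-itz}$ in a Taylor series. This shows that $g'$ is, on $I$, uniformly within $n^{-5}$ of a polynomial of degree $O(L^2\Omega)$. The mixtures are uniformly bounded. They therefore have an $n^{-4}$-net $g_1,\dots,g_N$, consisting of mixtures, in the supremum norm on $I$, with $\log N\le L^C=o(\Lambda_n)$.

Put $u_l=(g_l+n^{-4})1_I$. Each $g'$ satisfies $g'\le u_l\le g'+2n^{-4}$ on $I$ for some $l$. Since $\int u_l\le1+2L^2n^{-4}$, Markov's inequality gives
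$$P_F\Big\{\prod_iu_l(Z_i)/g(Z_i)>e^{\Lambda_n}\Big\}\le2e^{-\Lambda_n}.$$
If $u_l$ corresponds to some $g'$ with $\int(\sqrt g-\sqrt{g'})^2>3\Lambda_n/n$, then $\int\sqrt{u_lg}\le1-3\Lambda_n/(2n)+2Ln^{-2}$. For such $l$,
$$P_F\Big\{\prod_i\sqrt{u_l(Z_i)/g(Z_i)}\ge e^{-\Lambda_n/2}\Big\}\le2e^{-\Lambda_n}.$$
Union bounds over $l$ in these two inequalities give the two assertions. □

**Lemma 5** *In Case B, (4) holds with $5/(6\pi)\le\sigma\le4/(3\pi)$.*

PROOF: Since $Q$ is bounded and continuous, $R$ exists. It is harmonic for $|w|>1$, as otherwise a Poisson modification would decrease it.

For $0<t\le1$, let $h_t$ be the harmonic measure of the arc $|w|=t$ in $\mathbb H\setminus\{|w|\le t\}$, extended by 1 inside the arc. It is superharmonic on $\mathbb H$. The map $w\mapsto w-t^2/w$ takes the domain onto $\mathbb H$ and the arc onto $[-2it,2it]$, so $xh_t(x)\to4t/\pi$ as $x\to\infty$.

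Since $Q\le\int_0^1th_t\,dt$, we have $0\le R\le\int_0^1th_t\,dt$. So $R$ vanishes at infinity and on the imaginary axis outside the unit disc. Reflection and a Laurent expansion give (4), with $\sigma\le4/(3\pi)$.

For the lower bound, apply the minimum principle on $\mathbb H\setminus\{|w|\le1/2\}$, where the boundary values of $R$ are at least $Q$. The same conformal map gives
$$\pi\sigma\ge2Q(\tfrac12)+\int_{1/2}^1(1-y^2)\left(1-\frac1{4y^2}\right)dy=\frac34+\frac1{12}=\frac56.\qquad\square$$

**Lemma 6** *Let $\sigma'>\sigma$. There are constants $\tau>0$ and $0<\varepsilon_0<x_0<1$, and a real rational function $A$ with $|A|\le1$ on $\operatorname{Re}w\ge-x_0$, such that $A(w)=1-A_1/w+O(w^{-2})$ at infinity, $\tau A_1=\sigma'$, and*
$$2\tau\log\frac1{|A(w)|}+(1-\varepsilon_0)|w|^s\ge1+\varepsilon_0,\qquad w\in U.\tag{15}$$
*Here $U=\{|\operatorname{Re}w|\le\varepsilon_0\}$ in Case A and $U=\{\operatorname{Re}w\ge-\varepsilon_0\}$ in Case B.*

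PROOF: Let $U_0$ be the imaginary axis in Case A and the closure of $\mathbb H$ in Case B. Put $K=U_0\cap\{|w|\le1\}$ and fix $0<\varepsilon<\sigma'-\sigma$. The function
$$V(w)=R(w+x_0)+\varepsilon\operatorname{Re}\frac1{w+1}$$
is positive and superharmonic on $\operatorname{Re}w>-x_0$, and $xV(x)\to\sigma+\varepsilon$ as $x\to\infty$. Its second term is at least $\varepsilon/2$ on $K$. So $V>Q$ on $K$ for small $x_0$, by continuity of $R$ up to the boundary in Case A and of $Q$ in Case B.

Take the balayage of $V$ onto a compact neighborhood $K'$ of $K$ in this half-plane, symmetric under conjugation. The balayage is at most $V$, equals $V$ in the interior of $K'$, and is the Green potential $\int G(w,z)\,d\rho(z)$ of a finite symmetric measure $\rho$ on $K'$ (Armitage & Gardiner, 2001, Section 5.3). Here
$$G(w,z)=\log\left|\frac{w+\bar z+2x_0}{w-z}\right|.$$
Letting $w\to\infty$ along the real axis gives $\int2(\operatorname{Re}z+x_0)\,d\rho(z)\le\sigma+\varepsilon<\sigma'$.

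By monotone convergence and compactness, $\int\min(G,N)\,d\rho>Q$ on $K$ for some finite $N$. This truncated kernel is continuous on $K\times K'$. Both strict inequalities therefore survive when $\rho$ is replaced by a sufficiently close weak approximation $\tau\sum_l\delta_{z_l}$, with finitely many $z_l\in K'$, repetitions allowed, forming a symmetric set. Put
$$A(w)=\prod_l\frac{w-z_l}{w+\bar z_l+2x_0}.$$
Then $A_1=\sum_l2(\operatorname{Re}z_l+x_0)$, $\tau A_1<\sigma'$, and $\tau\log(1/|A|)>Q$ on $K$. Increase $\tau$ until $\tau A_1=\sigma'$.

The lower semicontinuous function $2\tau\log(1/|A(w)|)+|w|^s$ now exceeds 1 on $U_0$ and tends to infinity with $|w|$. It is thus bounded below by a constant larger than 1 on a uniform neighborhood of $U_0$. Taking $\varepsilon_0$ small gives (15). □
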